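# Exact Consensus under Distributed Finite-Horizon Optimal Control with a Finite Differential Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-integrator agents in $\mathbb R^n$ that run finite-horizon linear quadratic regulators (LQR) and hide their weight matrices by adding zero-mean noise to the states they transmit. Existing designs with a finite infinite-horizon privacy budget only bound the consensus error. We drive this error to zero. We assume uniformly positive definite weights and a directed graph with a spanning tree and an aperiodic root component; one self term in the cost of one root ensures aperiodicity. For every $\epsilon>0$, we construct a mechanism whose entire transcript is $\epsilon$-differentially private and which reaches exact consensus exponentially fast on every sample path. For small $\epsilon$, it needs either a constant scaling $O(\sqrt n/\epsilon)$ of the tracking cost, or no scaling and one message every $O(\log(\sqrt n/\epsilon))$ steps. For a fixed graph with a cycle and a worst-case finite family of weights, both orders are optimal among all mechanisms with conditionally zero-mean noise that is uncorrelated across agents.

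## I. Introduction

Agents in a vehicle fleet, a sensor network or a power grid coordinate by exchanging their states. An eavesdropper who records these messages can identify an agent's feedback law and hence its control preferences. Differential privacy [1], [2] limits such inference by randomizing the messages. In a feedback loop, however, the noise returns through the controllers, and privacy loss accumulates over time.

For private initial states, Nozari et al. [3] obtain convergence to an unbiased estimate of the average. Huang et al. [4] protect cost functions in distributed optimization, and Wang and Nedić [5] combine privacy with accurate convergence in that setting. The problem of protecting LQR weights in consensus control was posed by Ma, Wang, Spurgeon and Chen [6]. Their main result [6, Theorem 3] states a finite privacy budget and a finite bound $\sigma$ on the asymptotic mean-square consensus error. Its hypotheses make the scaling factor of the tracking cost summable, and $\sigma=0$ is asserted only when the total budget may be infinite [6, Remark 2]. Subsequent work on undirected trees uses channel noise to protect reference signals [7] and weighting ratios [8]. It also uses a vanishing scaling factor, and obtains $(\epsilon,\delta)$-privacy with an error that converges to a finite random limit.

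In this paper, we obtain $\sigma=0$ with any prescribed pure privacy budget, under Assumptions 1 and 2 below. The design rests on two observations. First, an LQR that has enough gain or enough time approaches its target whatever its weights are, so the state lies in a small, publicly known ball. Second, an agent can compute the likelihood of its past messages. If it divides its next transmission probability by that likelihood, the new message cancels the earlier privacy loss. The results are as follows.

1. With constant gains, the mechanism is $\epsilon$-differentially private over the infinite horizon and satisfies a deterministic exponential error bound. Its limit is an unbiased estimate of the noise-free consensus value (Theorems 1 and 2).
2. Laplace noise, as used in [6], also gives exponential mean-square consensus if the scaling factor grows fast enough (Theorem 3).
3. On graphs with a cycle and for a specific finite family of weights, a lower bound matches the first result in $\epsilon$ and $n$. For small $\epsilon$, it also excludes exact consensus with any vanishing scaling factor (Theorem 4). For the same instances with constant gains, Laplace noise fails at every finite budget, and aperiodicity cannot be dropped in general (Theorem 5).

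Several tools are borrowed. The hemisphere randomizer is that of Duchi et al. [9]. Reporting at random times with inverse-probability weights appears in [10]. Pan [11] tracks the realized likelihood ratio to decide which queries to accept, whereas we use the likelihood to cancel past loss. Summable Laplace budgets follow [4], and local steps between private messages appear in [12]. The lower bound starts from the Chapman–Robbins argument [13].

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_Q^2=x^\top Qx$. $\mathbf I$ is the identity and $\mathbf 1$ is the vector of ones. For $Y=(Y_1,\dots,Y_N)$ with $Y_i\in\mathbb R^n$, let $\operatorname{diam}Y=\max_{i,j}\|Y_i-Y_j\|$ and $(SY)_i=\sum_jS_{ij}Y_j$. For a random variable $X$, let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## II. Problem Formulation

There are $N\ge2$ agents with dynamics
$$x_i(t+1)=x_i(t)+u_i(t),\qquad x_i(t),u_i(t)\in\mathbb R^n. \tag{1}$$
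As in [6], the initial states are deterministic and are not protected. Put $\delta_0=\operatorname{diam}x(0)$.

For $j\ne i$, let $a_{ij}=1$ if agent $i$ receives from agent $j$, and $a_{ij}=0$ otherwise. We also allow a *self term* $a_{ii}=1$, which means that agent $i$ treats its own last message like a neighbor's. This needs no extra communication. An agent without in-neighbors has $a_{ii}=1$. Thus $d_i=\sum_ja_{ij}\in[1,N]$, and $S=[a_{ij}/d_i]$ is a stochastic matrix. A *root* is an agent with a directed path to every other agent.

**Assumption 1.** The graph has a directed spanning tree, and the subgraph formed by its roots is aperiodic, with self terms counted as loops.

Every graph with a spanning tree satisfies this once one root uses a self term.

**Lemma 1** ([14])**.** Under Assumption 1, $S^m\to\mathbf 1\pi^\top$ for a probability vector $\pi$ with $\pi^\top S=\pi^\top$, and $S-\mathbf 1\pi^\top$ has spectral radius $\lambda_2<1$. Hence, for each $\lambda\in(\lambda_2,1)$, there is $M\ge1$ such that
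$$\operatorname{diam}(S^mY)\le M\lambda^m\operatorname{diam}Y\quad\text{for all }Y\text{ and }m\ge0. \tag{2}$$

Projecting onto unit vectors shows that $M$ does not depend on $n$.

Messages are sent every $h\ge1$ steps, and round $k$ consists of the times $kh\le t<(k+1)h$. Write $\xi_i(k)=x_i(kh)$. At the start of round $k$, agent $i$ broadcasts
$$y_i(k)=\xi_i(k)+\eta_i(k),\qquad\eta_i(0)=0.$$
At each time $t$ in round $k$, it applies the first input of the sequence minimizing
$$J_i=\sum_{s=0}^{T-1}\Big(\|u_i(t+s)\|_{R_i}^2+c_k\sum_ja_{ij}\|x_i(t+s)-y_j(k)\|_{Q_i}^2\Big), \tag{3}$$
where $c_k>0$ is a public scaling factor. With $h=1$ and no self terms, this is the controller of [6]. We take $T\ge2$ throughout, because $T=1$ gives $u_i=0$.

**Assumption 2.** There are public constants $q>0$ and $\chi\ge1$ such that, for every admissible pair, $Q_i\succeq qR_i\succ0$ and $R_i$ has condition number at most $\chi^2$.

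This covers all finite sets of positive definite weights, and the matrices need not commute. Singular $Q_i$, which [6] allows, are excluded. Some such restriction is needed for exact consensus, since agents with $Q_i=0$ never move.

A database is a list $W=\{(Q_i,R_i)\}_{i=1}^N$ of admissible pairs. A mechanism assigns to each $W$ a law $\mathbb P_W$ of the transcript $(y(k))_{k\ge0}$. Let $\mathcal F_k$ be generated by $y(0),\dots,y(k)$. The state $\xi_i(k)$ is a function of $(Q_i,R_i)$ and the messages before round $k$.

**Definition 1.** Two databases are *adjacent* if their pairs agree, up to a positive multiple of each pair, for all agents but one. A mechanism is *$\epsilon$-differentially private* if $\mathbb P_W(A)\le e^\epsilon\mathbb P_{W'}(A)$ for all adjacent $W,W'$ and all events $A$ of the infinite transcript.

**Definition 2.** A mechanism is *unbiased* if, under every $W$ and for all $k\ge1$, the noises are square integrable, $\mathbb E_W[\eta_i(k)\mid\mathcal F_{k-1}]=0$, and $\mathbb E_W[\eta_i(k)^\top\eta_j(k)]=0$ for $i\ne j$.

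The noise in [6] has these properties. Accuracy is measured by
$$\sigma=\sup_W\ \limsup_{t\to\infty}\ \sum_{i=1}^N\mathbb E_W\Big\|x_i(t)-\frac1N\sum_{j=1}^Nx_j(t)\Big\|^2 .$$

**Problem 1.** Given $\epsilon>0$, design an unbiased, $\epsilon$-differentially private mechanism with $\sigma=0$.

## III. Main Results

### A. LQR Consensus Mechanism with Likelihood Cancellation

Define the local target $z_i(k)=\sum_jS_{ij}y_j(k)$, with $z_i(-1)=x_i(0)$. Define also
$$e_i(k)=\xi_i(k)-z_i(k-1),\qquad\rho_k=\chi(1+qc_k)^{-h},$$
$$r_i(0)=0,\qquad r_i(k+1)=\rho_k\big(r_i(k)+\|z_i(k)-z_i(k-1)\|\big). \tag{4}$$
The radius $r_i(k)$ depends only on past messages and public constants.

**Lemma 2.** In round $k$, the closed loop is $x_i(t+1)-z_i(k)=F_{i,k}(x_i(t)-z_i(k))$, where
$$F_{i,k}=(R_i+P_{T-1})^{-1}R_i,\quad P_0=0,\quad P_{m+1}=c_kd_iQ_i+R_i-R_i(R_i+P_m)^{-1}R_i. \tag{5}$$
Under Assumption 2, $\|F_{i,k}^s\|\le\chi(1+qc_k)^{-s}$ for $s\ge0$. Moreover, $\|e_i(k)\|\le r_i(k)$ for every admissible pair and every message sequence.

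*Proof.* The sum over $j$ in (3) equals $d_i\|x_i(t+s)-z_i(k)\|_{Q_i}^2$ plus a constant. Dynamic programming then gives (5). By induction, $P_m\succeq c_kd_iQ_i\succeq qc_kR_i$ for $m\ge1$. Therefore
$$R_i^{1/2}F_{i,k}R_i^{-1/2}=\big(\mathbf I+R_i^{-1/2}P_{T-1}R_i^{-1/2}\big)^{-1}$$
has norm at most $(1+qc_k)^{-1}$, which bounds the powers of $F_{i,k}$. The last claim follows by induction from $e_i(0)=0$ and $e_i(k+1)=F_{i,k}^h(e_i(k)+z_i(k-1)-z_i(k))$. ∎

Note that $F_{i,k}$ is unchanged when $(Q_i,R_i)$ is multiplied by a positive number.

Let $\gamma=\frac12\tanh(\epsilon/2)\in(0,\frac12)$. Let $\beta=\mathbb E|v_1|$ for $v$ uniform on the unit sphere of $\mathbb R^n$. A standard Gaussian vector $Z$ satisfies $\frac34\le\mathbb E|Z_1|=\beta\,\mathbb E\|Z\|\le\beta\sqrt n$, so $\beta\ge3/(4\sqrt n)$. For $\|b\|\le1$, the function
$$f_b(v)=1+\gamma\|b\|\operatorname{sgn}(v^\top b)$$
is a probability density with respect to the uniform law on the sphere. By symmetry, its mean is $\gamma\beta b$.

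---

**Algorithm 1.** Private LQR consensus with parameter $\mu\in(0,1)$, for agent $i$

Set $\ell_i=1$ and $\tau_i=0$. In round $0$, send $y_i(0)=x_i(0)$ and perform Step 4. In each round $k\ge1$, using fresh private randomness:

1. Compute $p=\frac12(1-\mu)\mu^{\tau_i}$ and $b=\dfrac{2\ell_i\,e_i(k)}{3r_i(k)}$, with $b=0$ if $r_i(k)=0$.
2. With probability $p/\ell_i$, emit a *pulse*: draw $v$ from $f_b$ and send
$$y_i(k)=z_i(k-1)+\frac{3r_i(k)}{2\beta\gamma p}\,v .$$
Then set $\ell_i\leftarrow f_b(v)$ and $\tau_i\leftarrow0$.
3. Otherwise send $y_i(k)=z_i(k-1)$, and set $\ell_i\leftarrow\ell_i-p$ and $\tau_i\leftarrow\tau_i+1$.
4. Receive the neighbors' messages, update (4), and apply the controller (3) for $h$ steps.

---

The counter $\tau_i$ is the number of rounds since the last pulse. The scalar $\ell_i$ is never transmitted. After every round,
$$\ell_i=f-\tfrac12(1-\mu^{\tau_i})\quad\text{for some }f\in[1-\gamma,1+\gamma]. \tag{6}$$
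Hence $\ell_i-p>\frac12-\gamma>0$ and $\ell_i\le\frac32$. Thus $p/\ell_i<1$ and, by Lemma 2, $\|b\|\le1$. The algorithm is therefore well defined.

### B. Privacy Analysis

**Theorem 1.** Under Assumption 2, Algorithm 1 is unbiased and $\epsilon$-differentially private, for every graph and all choices of $h$, $(c_k)$ and $\mu$.

*Proof.* Let the symbol $o_i(k)$ be $v$ if agent $i$ emits a pulse in round $k$, and $\emptyset$ otherwise. The messages, radii and counters, and the values $p_i(k)$ of $p$, are functions of the symbols that do not involve $W$.

Given the past symbols, the agents draw independently, and the conditional mean of $y_i(k)$ is
$$z_i(k-1)+\frac p{\ell_i}\cdot\frac{3r_i(k)}{2\beta\gamma p}\cdot\gamma\beta b=z_i(k-1)+e_i(k)=\xi_i(k).$$
Since $\tau_i\le k$, induction shows that the messages of each round are bounded. The tower property now gives Definition 2.

For privacy, it suffices to treat the symbols. As reference measure for one symbol, take a unit mass at $\emptyset$ plus the uniform law on the sphere. Let $\ell_i(k)$ be the value of $\ell_i$ after round $k$. The conditional density of $o_i(k)$ is
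$$\frac{\ell_i(k)}{\ell_i(k-1)}\ \text{ without a pulse},\qquad p_i(k)\,\frac{\ell_i(k)}{\ell_i(k-1)}\ \text{ with a pulse}.$$
These factors telescope. The joint density of the symbols in rounds $1,\dots,K$ is
$$\prod_{i=1}^N\ell_i(K)\prod_{(i,k):\ k\le K,\ o_i(k)\ne\emptyset}p_i(k). \tag{7}$$
For fixed symbols, the second product does not depend on $W$, and $\ell_i(K)$ depends on $W$ only through the matrices $F_{i,k}$ of agent $i$. Passing to an adjacent database therefore changes one factor of (7). By (6), the ratio of the two densities is at most
$$\frac{\frac12+\gamma}{\frac12-\gamma}=e^\epsilon,$$
whatever $K$ is. The privacy inequality thus holds on the algebra of finite-horizon events, and the monotone class theorem extends it to all events. ∎

**Remark 1.** The privacy proof in [6] compares two databases at a common current state, and its Laplace scale depends on that state. For a fixed transcript, however, the state varies with the weights, and Laplace densities with different scales have an unbounded ratio. We therefore do not rely on that proof. The public radius (4) accounts for the whole history.

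### C. Consensus Analysis

Fix $(M,\lambda)$ as in Lemma 1. For $k\ge1$, let $w_i(k)=y_i(k)-z_i(k-1)$, so that
$$y(k)=Sy(k-1)+w(k). \tag{8}$$
Put $\bar w(k)=\max_i\|w_i(k)\|$, $\bar r(k)=\max_ir_i(k)$ and $D(k)=\sup_{m\ge0}\lambda^{-m}\operatorname{diam}(S^my(k))$.

**Lemma 3.** Under Assumptions 1 and 2, every message sequence satisfies $D(0)\le M\delta_0$, $\bar r(1)\le\rho_0\delta_0$ and, for $k\ge1$,
$$D(k)\le\lambda D(k-1)+2M\bar w(k),\qquad\bar r(k+1)\le\rho_k\big(\bar r(k)+D(k-1)+\bar w(k)\big). \tag{9}$$
For $k\ge0$ and $t$ in round $k$,
$$\|z_i(k)-z_i(k-1)\|\le\frac{\bar r(k+1)}{\rho_k},\qquad\|x_i(t)-z_i(k)\|\le\chi\,\frac{\bar r(k+1)}{\rho_k}. \tag{10}$$

*Proof.* The seminorm defining $D$ lies between $\operatorname{diam}$ and $M\operatorname{diam}$, and $S$ contracts it by the factor $\lambda$. With (8), this gives the bounds on $D$.

Each $z_j(k-1)$ is a convex combination of the messages $y(k-1)$. Hence $\|z_j(0)-x_j(0)\|\le\delta_0$ and $\|y_j(k)-y_j(k-1)\|\le D(k-1)+\bar w(k)$. Averaging gives the latter bound for $\|z_i(k)-z_i(k-1)\|$, and (4) then gives the bounds on $\bar r$.

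Finally, (10) follows from (4), Lemma 2 and $x_i(t)-z_i(k)=F_{i,k}^{t-kh}(e_i(k)+z_i(k-1)-z_i(k))$. ∎

We can now state the main result.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $\epsilon>0$, $\nu\in(\lambda,1)$ and $\mu=(\lambda/\nu)^{1/(2N)}$. Take $c_k\equiv c$, with $c$ and $h$ such that
$$\theta\triangleq\frac{16\chi M\sqrt n\,(1+qc)^{-h}}{\lambda(1-\mu)\tanh(\epsilon/2)}\le\sqrt{\lambda\nu}-\lambda. \tag{11}$$
Then Algorithm 1 solves Problem 1. More precisely, for every database there is a random $x^*\in\mathbb R^n$ such that, on every sample path and for all $i$, $t\ge0$ and $k\ge1$,
$$\|x_i(t)-x^*\|\le\frac{2\chi M\delta_0}{\lambda(1-\nu)}\,\nu^{\lfloor t/h\rfloor},\qquad\|\eta_i(k)\|\le2\theta\delta_0\nu^{k-1}. \tag{12}$$
The same controllers with $\eta\equiv0$ reach a consensus value $x^\circ$, and
$$\mathbb E\,x^*=x^\circ,\qquad\|x^*-x^\circ\|\le\frac{2\theta\delta_0}{1-\nu}. \tag{13}$$

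Condition (11) can always be met, either with $h=1$ and large $c$, or with $c=1$ and large $h$.

*Proof.* Privacy and unbiasedness follow from Theorem 1. Write $\rho=\rho_k$ and
$$B=\frac{8\sqrt n}{(1-\mu)\tanh(\epsilon/2)},\qquad\alpha=\frac{2MB}\lambda,\qquad\bar\lambda=\sqrt{\lambda\nu}.$$
Then $\theta=\alpha\rho$, $1+B\le\alpha$, $\lambda+\theta\le\bar\lambda$ and $\bar\lambda\mu^{-N}=\nu$.

*Pulse sizes.* A pulse of agent $i$ has length at most $B\mu^{-\tau_i}r_i(k)$, where $\tau_i$ is the counter before the reset. Let $\omega_k\ge1$ be the product of $\mu^{-\tau_i}$ over the agents that emit a pulse in round $k$. Let $\Omega_k=\omega_1\cdots\omega_k$, with $\Omega_0=1$. The counters at successive pulses of one agent count disjoint sets of rounds, so their sum up to round $k$ is at most $k$. Thus
$$\bar w(k)\le B\omega_k\bar r(k),\qquad\Omega_k\le\mu^{-Nk}. \tag{14}$$

*Lyapunov bound.* Let $V(k)=D(k)+\alpha\bar r(k+1)$. Then $V(0)\le(M+\theta)\delta_0\le2M\delta_0$. By (9) and (14),
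$$V(k)\le(\lambda+\theta)D(k-1)+\big[2MB\omega_k+\theta(1+B\omega_k)\big]\bar r(k)\le\omega_k\bar\lambda V(k-1).$$
Hence $V(k)\le2M\delta_0\Omega_k\bar\lambda^k\le2M\delta_0\nu^k$. The same inequalities give $\bar r(k+1)/\rho\le\omega_kV(k-1)$ for $k\ge1$. Together with $\bar r(1)\le\rho\delta_0$, this yields
$$\frac{\bar r(k+1)}\rho\le2M\delta_0\,\Omega_k\bar\lambda^{k-1}\le\frac{2M\delta_0}\lambda\,\nu^k,\qquad k\ge0. \tag{15}$$

*Convergence.* By (10) and (15), each sequence $z_i(k)$ is Cauchy. Since $\operatorname{diam}z(k)\le D(k)\to0$, all of them have the same limit $x^*$. For $t$ in round $k$, summing the tail gives
$$\|x_i(t)-x^*\|\le\frac{2M\delta_0}\lambda\Big(\chi+\frac\nu{1-\nu}\Big)\nu^k.$$
This proves the first bound in (12), and hence $\sigma=0$. Next, (14) and (15) give
$$\max\{\bar w(k),\bar r(k)\}\le B\omega_k\bar r(k)\le2MB\rho\,\delta_0\,\Omega_k\bar\lambda^{k-2}\le\theta\delta_0\nu^{k-1}. \tag{16}$$
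Since $\eta_i(k)=w_i(k)-e_i(k)$, the second bound in (12) follows.

*The limit.* The closed loop is linear in the states and noises, and the noises have zero mean. So $\mathbb Ex(t)$ is the noise-free trajectory, and by (12) each of its components converges to $\mathbb Ex^*$. By (8),
$$x^*=\sum_i\pi_ix_i(0)+\sum_{k\ge1}\sum_i\pi_iw_i(k).$$
By (16), both $x^*$ and its mean lie within $\theta\delta_0/(1-\nu)$ of $\sum_i\pi_ix_i(0)$. This proves (13). ∎

**Remark 2.** Unbiasedness is what makes Problem 1 nontrivial. Always sending $z_i(k-1)$ would reveal nothing, but the messages would be biased and no agent's preferences would influence any other agent. The pulses remove this bias, so the mean trajectory is exactly that of the noise-free LQR network. Each agent almost surely emits only finitely many pulses. Indeed, after a pulse, the probability of no further pulse telescopes to $1-1/(2\ell_i)\ge1-1/(2-2\gamma)>0$.

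Laplace noise can be retained if the scaling factor grows. This design needs no knowledge of $M$ or $\lambda$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold. Let $\epsilon_k>0$ satisfy $\sum_{k\ge1}\epsilon_k\le\epsilon$ and $\rho_k/\epsilon_{k+1}\to0$. Draw the components of $\eta_i(k)$ independently from the Laplace law with scale $2\sqrt n\,r_i(k)/\epsilon_k$. This mechanism solves Problem 1. For every database, there is a random $x^*$ with $\|x_i(t)-x^*\|_{L^2}=O(\nu^{t/h})$ for every $\nu\in(\lambda_2,1)$.

One admissible choice is $h=1$, $c_k=(k+1)^3$ and $\epsilon_k=\epsilon/(k(k+1))$.

*Proof.* Fix the past messages. Under adjacent databases, the noise scales agree and only one agent's state differs. By Lemma 2, the difference has $\ell_1$-norm at most $2\sqrt n\,r_i(k)$. The conditional laws in round $k$ are therefore within a factor $e^{\epsilon_k}$ of each other. Multiplying over $k$ and extending as in Theorem 1 proves privacy.

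A vector of $nN$ standard Laplace variables has second moment $2nN$. Since $w=e+\eta$,
$$\|\bar w(k)\|_{L^2}\le B_k\|\bar r(k)\|_{L^2},\qquad B_k=1+2n\sqrt{2N}/\epsilon_k.$$
Put $\alpha_k=2MB_k/\lambda$ and $V(k)=\|D(k)\|_{L^2}+\alpha_{k+1}\|\bar r(k+1)\|_{L^2}$. Minkowski's inequality and (9) give
$$V(k)\le(\lambda+\alpha_{k+1}\rho_k)V(k-1),\qquad\|\bar r(k+1)\|_{L^2}/\rho_k\le V(k-1).$$
In particular, the noises are square integrable and the mechanism is unbiased. Choose $\lambda\in(\lambda_2,\nu)$. Since $\alpha_{k+1}\rho_k\to0$, we have $V(k)=O(\nu^k)$. The convergence step in the proof of Theorem 2 now applies in $L^2$. ∎

### D. Optimality Analysis

The lower bounds concern the following instances.

**Assumption 3.** The graph has a directed cycle through at least two agents, and some agent $i_1$ on it has $x_{i_1}(0)\ne z_{i_1}(0)$. The admissible pairs of each agent are $(q(\mathbf I+\Pi),\mathbf I)$, where $q>0$ and $\Pi$ is $0$, $\mathbf I$, or $vv^\top$ with $v$ in a finite $\frac18$-net of the unit sphere.

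Assumption 2 then holds with $\chi=1$. Let $i_1,i_2,\dots$ run repeatedly around the cycle, so that $i_{k+1}$ receives from $i_k$. In this subsection, $\mathbb P$, $\mathbb E$, $\xi$ and $\eta$ refer to the base database, in which every agent has $\Pi=0$. Write $\Sigma_i(k)=\mathbb E\|\eta_i(k)\|^2$.

The scalar form of (5) is $P_{m+1}=a+P_m/(1+P_m)$. By induction, $P(a)\triangleq P_{T-1}$ satisfies $a\le P(a)\le Ta$ and $P(2a)-P(a)\ge a$. With $a=qc_kd_i$, define
$$\phi_i(k)=(1+P(a))^{-h},\qquad\phi_i'(k)=(1+P(2a))^{-h},\qquad\psi_i(k)=\phi_i(k)-\phi_i'(k).$$
Let $\bar c_k=2NTqc_k$ and $g_k=1-(1+\bar c_k)^{-h}$. Then $P(2a)\le\bar c_k$ and
$$\frac{1+P(a)}{1+P(2a)}\le1-\frac1{2NT}\cdot\frac{\bar c_k}{1+\bar c_k}.$$
Using the concavity of $u\mapsto1-(1-u)^h$ on $[0,1]$, we obtain
$$1-g_k\le\phi_i'(k)<\phi_i(k)<1,\qquad\frac{\phi_i(k)\,g_k}{2NT}\le\psi_i(k)\le g_k. \tag{17}$$

Recursion (5) decouples on the range and kernel of $\Pi$. For a fixed transcript, giving agent $i$ the parameter $\Pi$ therefore changes its state from $\xi_i(k)$ to $\xi_i(k)+\Pi\Delta_i(k)$, where
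$$\Delta_i(0)=0,\qquad\Delta_i(k+1)=\phi_i'(k)\Delta_i(k)+\psi_i(k)\big(z_i(k)-\xi_i(k)\big). \tag{18}$$
The other states are unchanged. For $j\ne i$, write $\Delta_i=(\xi_i+\Delta_i-\xi_j)-(\xi_i-\xi_j)$. The first bracket is a disagreement under the database with $\Pi=\mathbf I$, and the second is a disagreement under the base database. Changing measure in the first, every $\epsilon$-differentially private mechanism satisfies
$$\limsup_{k\to\infty}\mathbb E\|\Delta_i(k)\|^2\le8e^\epsilon\sigma. \tag{19}$$

By linearity, $\Delta_i(k)$ is a deterministic vector plus $\sum_{1\le s<k}\sum_jH_{ij}(k,s)\eta_j(s)$, with scalar coefficients
$$H_{ij}(k,s)=\sum_{m=s}^{k-1}\psi_i(m)\,\zeta_{ij}(m,s)\prod_{m<l<k}\phi_i'(l). \tag{20}$$
Here $\zeta_{ij}(m,s)$ is the coefficient of $\eta_j(s)$ in $z_i(m)-\xi_i(m)$. In particular, $\zeta_{ij}(s,s)=S_{ij}$. For an unbiased mechanism, the noises are mutually orthogonal, so
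$$\mathbb E\|\Delta_i(k)\|^2\ge\sum_{1\le s<k}H_{ij}(k,s)^2\,\Sigma_j(s). \tag{21}$$

The next lemma shows that noise sent by one agent forces noise from those who receive it.

**Lemma 4.** Suppose Assumption 3 holds and the mechanism is unbiased and $\epsilon$-differentially private, with $\epsilon\le1$. Let $I^-$ and $I$ be finite sets of positive rounds with $\max I^-<\min I$. For all $i,j$ and all real numbers $\omega_k$,
$$\sum_{k\in I}\omega_k^2\Sigma_i(k)\ge\frac n{(72\epsilon)^2}\sum_{s\in I^-}\Big(\sum_{k\in I}\omega_kH_{ij}(k,s)\Big)^2\Sigma_j(s). \tag{22}$$
Moreover, $\Sigma_{i_k}(k)>0$ for every $k\ge1$.

*Proof.* Let $\mathcal F=\mathcal F_{\min I-1}$ and $U=\sum_{k\in I}\omega_k\mathbb E[\Delta_i(k)\mid\mathcal F]$. Fix a coordinate vector $\mathbf e$ and a net point $v$. Let $\mathbb P'$ be the law when agent $i$ has $\Pi=vv^\top$. Its noise under that database is $\eta_i'=\eta_i-\Pi\Delta_i$. For $f=\sum_{k\in I}\omega_k\mathbf e^\top\eta_i'(k)$, we have
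$$\mathbb E'[f\mid\mathcal F]=0,\qquad\mathbb E[f\mid\mathcal F]=-\mathbf e^\top\Pi U.$$
The conditional density of $\mathbb P$ with respect to $\mathbb P'$ given $\mathcal F$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$. Hence $|\mathbf e^\top\Pi U|^2\le(e^{2\epsilon}-1)^2\,\mathbb E'[f^2\mid\mathcal F]$.

Under $\mathbb P'$, the $\eta_i'(k)$ are martingale differences, and $\eta_i(k)-\eta_i'(k)$ is $\mathcal F_{k-1}$-measurable. Thus
$$\mathbb E'[f^2\mid\mathcal F]\le\sum_{k\in I}\omega_k^2\,\mathbb E'[(\mathbf e^\top\eta_i(k))^2\mid\mathcal F].$$
Change measure once more and use $e^\epsilon(e^{2\epsilon}-1)\le18\epsilon$ to get
$$|\mathbf e^\top vv^\top U|^2\le(18\epsilon)^2\sum_{k\in I}\omega_k^2\,\mathbb E[(\mathbf e^\top\eta_i(k))^2\mid\mathcal F].$$

The right side does not depend on $v$. For $U\ne0$, let $v_0$ be the unit bisector of $U$ and whichever of $\pm\mathbf e$ is nearer to it. Then $|\mathbf e^\top v_0v_0^\top U|\ge\|U\|/2$. A net point within $\frac18$ of $v_0$ has $\|vv^\top-v_0v_0^\top\|\le\frac14$, so the maximum of the left side over the net is at least $\|U\|^2/16$. Summing over the $n$ coordinates and taking expectations gives
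$$n\,\mathbb E\|U\|^2\le(72\epsilon)^2\sum_{k\in I}\omega_k^2\Sigma_i(k). \tag{23}$$
Expanding $U$ in the orthogonal noises proves (22).

Finally, $\Delta_{i_1}(1)\ne0$ by (18), so (23) with $I=\{1\}$ gives $\Sigma_{i_1}(1)>0$. Since $H_{ij}(s+1,s)=\psi_i(s)S_{ij}$, inequality (22) propagates positivity around the cycle. ∎

**Theorem 4.** Suppose Assumption 3 holds, $\epsilon\le1$, and $c_k\to c\in[0,\infty)$ with
$$(1+2NTqc)^h<\Gamma\triangleq\frac{\sqrt n}{2\cdot10^4\,N^4T^2\,\epsilon}.$$
Then every unbiased, $\epsilon$-differentially private mechanism has $\sigma>0$. If $\sum_kc_k=\infty$, then $\sigma=\infty$.

*Proof.* Let $i$ receive from $j$, let $s<k$, and put $G=\sum_{s<m<k}g_m$. The coefficient of $\eta_j(s)$ in $\xi_l(s+1)$ is $(1-\phi_l(s))S_{lj}\in[0,g_s]$. Later rounds multiply these coefficients by stochastic matrices, so they remain in $[0,g_s]$. Hence $|\zeta_{ij}(m,s)|\le g_s$ for $m>s$. By (17) and (20),
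$$H_{ij}(k,s)\ge\psi_i(s)S_{ij}(1-G)-g_sG\ge g_s\Big(\frac{1-g_s}{2N^2T}-2G\Big).$$
Let $\kappa=1/(64N^2T)$. For large $s$ we have $1-g_s\ge1/\Gamma$, and therefore
$$H_{ij}(k,s)\ge\frac{g_s}{4N^2T\,\Gamma}\qquad\text{if }G=0,\text{ or if }g_s\le\tfrac12\text{ and }G\le4\kappa. \tag{24}$$

Suppose first that $\sum c_k<\infty$, so that $\sum g_k<\infty$. Fix a large $s$, and take $j=i_s$ and $i=i_{s+1}$. Then (24) applies to all $k>s$. Since $\Sigma_j(s)>0$, (21) and (19) give $\sigma>0$.

Suppose next that $\sum c_k=\infty$, so that $\sum g_k=\infty$. Starting from a large round $k_0$, form consecutive blocks $I_0,I_1,\dots$, closing each block as soon as its sum of $g_k$ reaches $\kappa$. If $\lim g_k>\kappa$, the blocks are single rounds. Otherwise, $g_k<2\kappa$ from $k_0$ on, and each block has sum below $3\kappa$. In both cases, (24) applies to all $s\in I_m$ and $k\in I_{m+1}$.

Put $j_m=i_{k_0+m}$ and $E_m=\sum_{k\in I_m}g_k^2\Sigma_{j_m}(k)$. Lemma 4 gives $E_0>0$, and (22) with $\omega_k=g_k$ gives
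$$E_{m+1}\ge\Big(\frac{\sqrt n}{72\epsilon}\cdot\frac\kappa{4N^2T\,\Gamma}\Big)^2E_m=\Big(\frac{20000}{18432}\Big)^2E_m.$$
Thus $E_m\to\infty$. By (21) and (24), $\mathbb E\|\Delta_{j_{m+1}}(k)\|^2\ge E_m/(4N^2T\Gamma)^2$ for $k\in I_{m+1}$. Now (19) gives $\sigma=\infty$. ∎

Taking $c=0$ shows that, on these instances, no vanishing scaling factor solves Problem 1 when $\epsilon\le1$ and $\Gamma>1$. Theorems 2 and 4 together give the following.

**Corollary 1.** Fix the graph, $T$ and $q$, and suppose Assumptions 1 and 3 hold. For all $n$ and all sufficiently small $\epsilon$:

- with $h=1$, the infimum of the constant factors $c$ for which Problem 1 is solvable is $\Theta(\sqrt n/\epsilon)$;
- with $c_k\equiv1$, the least $h$ for which Problem 1 is solvable is $\Theta(\log(\sqrt n/\epsilon))$.

The implied constants and the threshold on $\epsilon$ depend only on the graph, $T$ and $q$.

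The last theorem explains why Theorem 2 uses non-Laplace noise and requires aperiodicity.

**Theorem 5.** Suppose Assumption 3 holds and $c_k\equiv c$, with any $c>0$ and $h\ge1$.

(a) Suppose that, under every database and given the past, the noise components are independent centered Laplace variables. Their scales may be any nonnegative functions of the past messages and the database. If the mechanism is $\epsilon$-differentially private for some finite $\epsilon$, then $\sigma=\infty$.

(b) Suppose $N=2$ and there are no self terms. There is $\epsilon_0>0$, depending only on $T$, such that every unbiased, $\epsilon$-differentially private mechanism with $\epsilon\le\epsilon_0$ has $\sigma=\infty$.

*Proof.* (a) Fix a coordinate in which $\Delta_{i_1}(1)\ne0$. In this coordinate, let $X_k$ be the absolute value of $\Delta_{i_k}(k)$, and let $b_k$ be the scale of $\eta_{i_k}(k)$. Compare the base database with the one in which agent $i_k$ has $\Pi=\mathbf I$. The two conditional laws of its message have a bounded density ratio. If $X_k>0$, their scales must therefore be equal and positive. By (18), we then have
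$$X_{k+1}=\psi_{i_{k+1}}S_{i_{k+1}i_k}\,b_kY_k,$$
where $Y_k$ is the absolute value of the sum of a standard Laplace variable and a conditionally independent shift. By induction, $X_k>0$ almost surely for all $k$.

The standard Laplace density is at most $\frac12$, so $\mathbb E[Y_k^{-1/2}\mid\mathcal F_{k-1}]\le3$. The nonnegative supermartingale $\prod_{s\le k}(Y_s^{-1/2}/3)$ is almost surely bounded. Hence $\prod_{s\le k}Y_s\ge C\,9^{-k}$ for a random $C>0$.

For each of the finitely many comparison databases, the likelihood ratio $L_k$ on $\mathcal F_k$ is a martingale with values in $[e^{-\epsilon},e^\epsilon]$. Thus $\sum_k\mathbb E(L_k-L_{k-1})^2<\infty$, and $\mathbb E[(L_k/L_{k-1}-1)^2\mid\mathcal F_{k-1}]\to0$ almost surely. The total variation distance between the conditional laws of $y(k)$ therefore tends to zero. For the two Laplace marginals above, this distance is $1-e^{-X_k/(2b_k)}$. Consequently $b_k/X_k\to\infty$, and
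$$X_{k+1}=X_1\prod_{s\le k}\Big(\psi_{i_{s+1}}S_{i_{s+1}i_s}\frac{b_s}{X_s}Y_s\Big)\to\infty\quad\text{almost surely}.$$
Fatou's lemma and (19) give $\sigma=\infty$.

(b) Both agents have the same constants $\phi$, $\phi'$ and $\psi$. If $\phi\ge1/20$, then
$$(1+4Tqc)^h\le(1+qc)^{4Th}\le\phi^{-4T}\le20^{4T},$$
and Theorem 4 applies for small $\epsilon$.

Now let $\phi<1/20$ and $L=\lfloor1/(20\phi)\rfloor$. Since $g_k\ge1-\phi$, (17) gives $\psi\ge\phi/(5T)$, so $L\psi\ge1/(200T)$. The difference $d=\xi_2-\xi_1$ obeys
$$d(k+1)=(2\phi-1)d(k)+(1-\phi)(\eta_1(k)-\eta_2(k)).$$
For $i\ne j$ and $m\ge1$, it follows that $\zeta_{ij}(s+m,s)=(-1)^m(1-\phi)(1-2\phi)^{m-1}$. Hence $(-1)^m\zeta_{ij}(s+m,s)\in[\frac45,1]$ for $0\le m\le2L$. Separating the last term of (20) gives
$$(-1)^{k-1-s}H_{ij}(k,s)\ge\psi\Big(\frac45-\frac1{19}\Big)\ge\frac\psi2,\qquad0<k-s\le2L.$$
Apply (22) with $\omega_k=(-1)^k$ to consecutive blocks of length $L$, starting at round $1$ with agent $i_1$ and alternating between the agents. The block sums of $\Sigma$ start positive and grow at least by the factor $(\sqrt n\,L\psi/(144\epsilon))^2$. This factor exceeds $1$ when $\epsilon<1/(28800\,T)$. By (21) and (19), $\sigma=\infty$. ∎

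## IV. Numerical Example

We evaluate Theorem 2 on the four-agent network of [6]. The figures below are computed from (11) and (12), not simulated. Here $n=3$, $T=10$, $Q_i\in\{6\mathbf I,7\mathbf I,8\mathbf I\}$ and $R_i\in\{2\mathbf I,3\mathbf I\}$, so $q=2$ and $\chi=1$. With a self term at every agent,
$$S=\begin{bmatrix}1/3&1/3&1/3&0\\0&1/2&0&1/2\\0&0&1/2&1/2\\1/2&0&0&1/2\end{bmatrix}.$$
Any two rows share mass at least $1/3$, so (2) holds with $M=1$ and $\lambda=2/3$. Take $\nu=0.9$, which gives $\mu\approx0.9632$, and leave the costs unscaled with $c=1$.

For $\epsilon=1$, condition (11) holds once $3^h\ge2.3\times10^4$, so $h=10$ suffices. For $\epsilon=0.01$, it holds once $3^h\ge2.1\times10^6$, so $h=14$ suffices. In both cases, the budget covers the infinite horizon, and every sample path satisfies
$$\|x_i(t)-x^*\|\le30\,\delta_0\,(0.9)^{\lfloor t/h\rfloor}.$$
For comparison, [6] reports a cumulative budget of about $21.98$ by $t=120$, with bounded consensus only.

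## V. Conclusion

Under Assumptions 1 and 2, distributed finite-horizon LQR can reach exact consensus exponentially fast while its weights remain $\epsilon$-differentially private for all time, for any $\epsilon>0$. The price of privacy is a larger tracking weight or a longer interval between messages. For unbiased mechanisms on a fixed graph with a cycle, we determined the worst-case order of both in $\epsilon$ and $n$ when $\epsilon$ is small. The upper and lower bounds do not match in their dependence on the graph, and that dependence remains open.
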